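# In-Context Deep Learning Requires Depth Times Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers with $O(NL)$ layers can simulate $L$ steps of gradient descent on an $N$-layer network in context. We prove that the product $NL$ cannot be avoided. A transformer of size $S$ that predicts the output of the trained network to constant accuracy needs $\Omega(NL/\log S)$ layers, whatever algorithm it runs. The bound is unconditional, covers softmax and ReLU attention, and holds for Gaussian initial weights and typical prompts. It applies, in a chaotic range of step sizes, to full-batch descent on sine networks and to one-pass minibatch descent on tanh networks. For larger weight variance, and polynomial size, the logarithm disappears, and a matching construction shows that the optimal depth is $\Theta(NL)$. We also prove the $\Omega(NL)$ bound for a designed ReLU network whose training loss decreases strictly to zero.

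## 1 Introduction

We ask how deep a transformer must be to train another network in context. Wu, Su, Hu, Song and Liu (2024) showed that $(2N+4)L$ layers suffice for $L$ gradient steps on an $N$-layer network, improving the $O(N^2L)$ layers of Wang et al. (2024). Their goal is to replace a training run by one forward pass of a foundation model. Their transformer, however, replays every layer of every step. A better one might overlap the steps or jump directly to the answer.

> **Question 1.** Can a transformer of polynomial size predict the outcome of $L$ gradient steps on an $N$-layer network with far fewer than $NL$ layers, for instance $O(N+L)$?

We show that it cannot. Along a short segment of prompts, the trained prediction oscillates $e^{\Omega(NL)}$ times, and a shallow transformer cannot follow it. The proof has to overcome two obstacles.

- **(C1)** Training reuses the same random matrices at every step. We must follow a perturbation of size $e^{-\Omega(NL)}$ at polynomial width, far below the error of an infinite-width approximation.
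- **(C2)** Attention is not piecewise linear. The usual count of polynomial pieces gives $e^{O(D^2)}$ at depth $D$, which would prove only $D\gtrsim\sqrt{NL}$.

**Contributions.**

- **Lower Bound on Typical Instances.** For Gaussian weights and inputs, depth $D$ and size $S$ must satisfy $D\log S=\Omega(NL)$, even if the transformer is tailored to the initial weights (Theorem 1). The main ingredient is that each gradient step amplifies a perturbation of the data by $e^{\Omega(N)}$ (Lemma 3).
- **Optimal Depth.** A softmax transformer of polynomial size and depth $O(NL)$ reproduces the whole run (Theorem 2). The optimal depth at polynomial size is therefore $\Theta(NL)$ (Corollary 2.1).
- **Convergent Training.** The lower bound also holds for projected gradient descent on a designed ReLU network whose loss decreases to zero (Theorem 3).

**Organization.** Section 2 defines the transformers. Section 3 presents the main lower bound, and Section 4 the other two results. Appendix A discusses related work and limitations. Appendices B and C contain the proofs.

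**Notations.** For $v,w\in\mathbb R^K$, put $\langle v,w\rangle=v^\top w/K$, $\|v\|^2=\langle v,v\rangle$ and $\hat v=v/\|v\|$. Distances in $\mathbb R^K$ use this norm. We write $|\cdot|$ for the Euclidean norm, $\|W\|$ for the operator norm, $\odot$ for the entrywise product, and $P^\perp=I-P$. The variable $G$ is standard normal. Limits are taken as the width $K\to\infty$, and other parameters may depend on $K$. The constants $c_0,C_0$ and all exponents $O(1)$ are absolute. The positive constants $c,C$ may also depend on the gain $g$ when it is fixed.

## 2 Preliminaries: Transformers and Their Size

**Definition 1 (Transformer).** A transformer maps the prompt affinely to a token matrix, applies $D$ layers in exact arithmetic, and outputs an affine function of the result. Each layer is one of the following:

- residual multi-head attention, with softmax, ReLU or the identity applied to the scores, and any fixed mask;
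- a residual MLP with ReLU or GELU activation;
- layer normalization with stabilizer at least $2^{-S}$.

It has *size* $S$ if two conditions hold. The depth, number of tokens, embedding dimension, number of heads and MLP width are at most $S$. All parameters, and all token entries on the prompts considered, are at most $2^S$ in absolute value. We always take $S\ge10\log K$.

This class allows arbitrary positional encodings, scratch tokens and exponentially large weights. It contains the element-wise multiplication layer of Wu et al. (2024), which is linear attention with a diagonal mask. For a looped transformer, $D$ counts every repetition.

## 3 Depth Lower Bound for In-Context Gradient Descent on $N$-Layer Networks

### 3.1 Problem Setup: Predicting the Trained Network

**Definition 2 (Gaussian $N$-Layer Network).** For $\sigma\in\{\sin,\tanh\}$ and $x\in\mathbb R^d$, define
$$h_1=W_1x,\qquad p_j=\sigma(h_j),\qquad h_j=W_jp_{j-1}\quad(2\le j\le N-1),\qquad f=W_Np_{N-1}.$$
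The hidden layers have width $K$ and the output is a scalar. The initial entries are independent centered Gaussians, with variance $1/d$ in $W_1$, $g^2/K$ in the hidden matrices, and $1/K$ in $W_N$. Either the gain $g>1$ is fixed, or $\sigma=\sin$ and $g\to\infty$.

Set
$$V(q)=g^2\,\mathbb E\,\sigma(\sqrt qG)^2,\qquad X(q)=g^2\,\mathbb E\,\sigma'(\sqrt qG)^2 .$$
Let $q_*$ be the positive fixed point of $V$, and let $\chi=X(q_*)$. Lemma 4 shows that $\chi>1$ and $\chi\asymp g^2$.

We train all layers for $L$ steps on the loss $\frac1{2n}\sum_i(f(x_i)-y_i)^2$, with batches of size $n$. The step size is $\eta_1$ for $W_1$ and $\eta$ for the other layers.

**Assumption 1.** Let $M=nLNg\log K$ and $\Gamma=\eta_1\sqrt d\,\chi^{N/2}$. For a sufficiently large $C_0$,
$$K\ge M^{C_0},\qquad d\ge K,\qquad \chi^N\ge K^{C_0},\qquad \eta\chi^{N/2}\le K^{-4}.$$
In addition, one of the following holds.

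- **(F) Full batch.** $\sigma=\sin$, every step uses the same $n$ examples, and $K^{10}\le\Gamma\le K^{20}$.
- **(S) One pass.** $\sigma\in\{\sin,\tanh\}$, every step uses $n$ new examples, and $\chi^{-N/4}\le\Gamma\le K^{-4}$.

**Remark 1 (Relation to the Original Problem).** A common step size $\eta_1=\eta$ is allowed in (S), and in (F) when $d\ge K^{28}$. Setting (F) is then the algorithm of Wu et al. (2024), with a linear output, an inactive projection and a Gaussian start. Their start $w=0$ keeps all neurons of a hidden layer identical unless the projection breaks the symmetry.

**Problem 1 (In-Context Prediction of the Trained Network).** The training inputs and the test input are
$$x_i(u)=\bar x_i+uv_i,$$
where the $\bar x_i,v_i\sim N(0,I_d)$ and $u\sim\mathrm{Unif}[0,1/K]$ are independent. The labels lie in $[-1,1]$ and may be arbitrary functions of the $\bar x_i$. The prompt $Z(u)$, consisting of these inputs and the training labels, is independent of the initial weights. Given $Z(u)$, the task is to estimate $F(u)$, the output of the trained network at the test input.

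### 3.2 Explicit Gradient Descent Updates

Write $a=\sqrt K\,W_N^\top$ and $\rho=f-y$. Backpropagation computes
$$z_{N-1}=a,\qquad b_j=\sigma'(h_j)\odot z_j,\qquad z_{j-1}=W_j^\top b_j .$$
With $i$ ranging over the batch, one step is
$$W_j\leftarrow W_j-\frac{\eta}{n\sqrt K}\sum_i\rho_ib_{j,i}p_{j-1,i}^\top,\qquad a\leftarrow a-\frac{\eta\sqrt K}{n}\sum_i\rho_ip_{N-1,i},\tag{3.1}$$
$$h_1(x)\leftarrow h_1(x)-\frac{\eta_1}{n\sqrt K}\sum_i(x^\top x_i)\,\rho_i\,\sigma'(h_{1,i})\odot z_{1,i}.\tag{3.2}$$
A *pass* is the computation for one input at one step. Training steps are numbered $0,\dots,L-1$, and the test pass is step $L$.

### 3.3 Shallow Transformers Cannot Follow Gradient Descent

**Overview of the Proof.** Step 1 bounds the oscillation of a transformer along $Z(u)$. Step 2 shows that each training run keeps the statistics of a newly drawn network. Step 3 compares two runs. Their difference contains a Gaussian component that grows through the forward pass, grows again through the backward pass, and reaches the next step through (3.2).

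**Step 1.** We resolve (C2) by lowering the polynomial degree after every layer.

**Lemma 1 (Variation of a Transformer).** Let the prompt be an affine function of $u$ on an interval. The output of a transformer of depth $D$ and size $S$ is within $1/K$ of a function $\tilde{\mathcal T}(u)$ whose clipping to any interval $[-R,R]$ has total variation at most $R\,S^{O(D)}$.

The proof is in Appendix C.1.

**Step 2.** Each hidden layer has gain close to $\sqrt\chi$ throughout training.

**Lemma 2 (One Run Stays Typical).** Fix $u$. Under Assumption 1, with probability $1-o(1)$ uniformly in $u$, every pass satisfies the following.

1. $\|\sigma'(h_j)\|\ge c$ for all $j$, $\ \|a\odot\sigma''(h_{N-1})\|\ge c$, and $\sum_{j=2}^{N-1}\big|\log\big(g\|\sigma'(h_j)\|/\sqrt\chi\big)\big|\le C$.
2. All entries of $\sigma'(h_1)$ have absolute value at least $K^{-2}$, and $|f|\le2\sqrt K$. In training passes, $|\rho|\ge K^{-3}$.
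3. The matrices $W_2,\dots,W_{N-1}$ and the vector $a$ are within $K^{-2}$ of their initial values. The entries of $W_1$ have moved by at most $K^{O(1)}$.

The proof is in Appendix C.2.

**Step 3.** These gains multiply across both layers and steps.

**Lemma 3 (Two Runs Separate).** Under Assumption 1, for each fixed $\epsilon>0$ and uniformly over $u,u'\in[0,1/K]$ with $|u-u'|\ge\chi^{-NL/10}$,
$$\Pr\big(|F(u)-F(u')|\le\epsilon\big)\le C\epsilon^{2/5}+o(1).$$

The proof is in Appendix C.3. Lemmas 1 and 3 give the main result.

**Theorem 1 (Depth Lower Bound for In-Context Deep Learning).** Suppose Assumption 1 holds. Let $\mathcal T$ be a transformer of depth $D$ and size $S$, which may depend on the initial weights and on all data other than $u$. If
$$D\log S\le c_0\,NL\log\chi,$$
then for every fixed $\epsilon>0$,
$$\Pr\big(|\mathcal T(Z(u))-F(u)|\le\epsilon\big)\le C\epsilon^{1/5}+o(1).$$

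The proof is in Appendix C.4. In particular, depth $O(N+L)$ requires size $e^{\Omega(\min(N,L))}$.

## 4 Optimal Depth and Convergent Training

The construction of Wu et al. (2024), combined with their bound on accumulated error, uses exponentially many heads to reach constant final error. Polynomial size is enough.

**Theorem 2 (Polynomial-Size Softmax Construction).** Fix $\sigma\in\{\sin,\tanh\}$, initial weights, a batch schedule, step sizes at most $1$, and $B\ge2$. There is a softmax transformer with GELU MLPs, depth $O(NL)$ and size $\mathrm{poly}(n,L,N,K,d,B,\log(1/\epsilon))$ with the following property. It outputs the trained prediction within $\epsilon$ whenever the data and all iterates have entries in $[-B,B]$.

**Corollary 2.1 (Optimal Depth).** Consider (F) with $\eta_1=\eta$, $\Gamma=K^{10}$, $d=K^{28}$ and $g=K^{1/(2C_0)}$. Let $N\ge2C_0^2$ and $K\ge(nLN\log K)^{2C_0}$. Fix a small $\epsilon>0$ and a large $A$. Among transformers of size $K^A$ that solve Problem 1 within $\epsilon$ with probability at least $1/2$, the least depth is $\Theta(NL)$.

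*Proof.* For large $K$ we have $\chi\ge g$, so Assumption 1 holds and $\log\chi=\Omega(\log K)$. Theorem 1 gives the lower bound. Lemma 2(3) and Theorem 2 with $B=K^{O(1)}$ give the upper bound. ∎

The runs in Theorem 1 are chaotic. A decreasing loss does not remove the obstruction either, if the weights and the projection domain may be designed.

**Theorem 3 (Convergent ReLU Training).** Let $N\ge6$ and $K\ge100NL^3$. Consider the training example $((1,u,0),0)$ and the test input $(1,u,1)$, with $u\sim\mathrm{Unif}[0,1]$. There are an $N$-layer ReLU network of width $K$, a step size, and a box $\mathcal W$ of weights bounded by $K^{O(1)}$ for which the following hold.

1. With probability at least $0.98$, gradient descent projected onto $\mathcal W$ strictly decreases the squared loss and reaches zero at step $L$.
2. Every transformer that outputs the trained prediction within $1/10$ with probability at least $1/2$ satisfies $D\log S\ge cNL\log K$.

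Theorems 2 and 3 are proved in Appendices C.5 and C.6.

## 5 Conclusion

A transformer of polynomial size cannot in general shortcut the training of a deep network. Network depth and training length multiply, so the layer count of Wu et al. (2024) has the optimal order at this size. The obstruction is already present for Gaussian weights and Gaussian inputs.

# Supplementary Material

## A Related Work and Limitations

### A.1 Related Work

**In-Context Gradient Descent.** Constructions are known for linear models (von Oswald et al., 2023), two-layer networks (Bai et al., 2023) and deep models (Panigrahi et al., 2023; Wang et al., 2024; Wu et al., 2024). Loo et al. (2026) parallelize the inner gradient steps of test-time training layers by a fixed-point iteration.

**Lower Bounds.** Gatmiry et al. (2024) bound the depth needed for in-context linear regression. Chen et al. (2024) and Yang et al. (2025) prove depth separations for causal transformers of bounded precision on discrete tasks. Gradient descent can also encode general computation (Chatziafratis et al., 2018; Abbe and Sandon, 2020). We know of no earlier lower bound for in-context training that involves the product $NL$.

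**Techniques.** Counting oscillations is due to Telgarsky (2016), and Chatziafratis et al. (2020) connect it to chaotic maps. The quantity $\chi$ and the chaotic phase at initialization come from Poole et al. (2016) and Schoenholz et al. (2017). Kong and Tao (2020) study chaos in gradient descent on multiscale objectives. Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011), and underlies the fixed-length training limits of Yang and Hu (2020). We use it to propagate a multiplicative lower bound through order $NL$ matrix products. The difference quotients in Theorem 2 follow Mhaskar (1996).

### A.2 Limitations

- Theorem 1 makes no claim that the loss decreases. Theorem 3 has decreasing loss, but its box freezes all but one weight. Neither excludes shallower transformers for stable training from a random start.
- The bounds concern the exact final prediction, up to constant error, on real-valued prompts. They do not apply to a task that accepts any trajectory with small errors at each step. Definition 1 also excludes rounding operations.
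- Full-batch tanh networks are not covered. For fixed $g$, a logarithmic gap to the upper bound remains. The powers of $K$ are large and have not been optimized.

## B Supplementary Theoretical Backgrounds

The symbol $\tau$ denotes any number, vector or matrix of norm at most $M^{O(1)}K^{-1/2}$. An event holds *with high probability* if it fails with probability at most $M^{O(1)}/K$. We use only $M^{O(1)}$ such events and choose $C_0$ after all exponents. We therefore omit this qualifier when applying the lemmas.

Fix $u$. With high probability, distinct inputs satisfy
$$|x|^2/d=1+\tau,\qquad |x^\top x'|\le\sqrt d\log K.\tag{B.1}$$
Let $\mathsf G=(x^\top x_i)$ have rows indexed by the inputs of step $t+1$ and columns by those of step $t$. With high probability,
$$s_{\min}(\mathsf G)\ge\sqrt d/K.\tag{B.2}$$
For identical batches this follows from (B.1). For independent batches, condition on the earlier one. The distance of each row from the span of the others is then at least the absolute value of a Gaussian of variance at least $d/2$. Now use the following fact: $n$ vectors, each at distance at least $\lambda$ from the span of the others, have least singular value at least $\lambda/\sqrt n$.

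### B.1 Scalar Estimates

**Lemma 4.**

1. We have $\chi>1$ and $\chi\asymp g^2$. If $q_2\in[cg^2,g^2]$ and $|q_{j+1}-V(q_j)|\le K^{-1/4}$ for at most $N$ consecutive indices, then $q_j\asymp g^2$ and $\sum_j|\log(X(q_j)/\chi)|\le C$.
2. The function $\sigma_s(m)=\mathbb E\,\sigma(m+sG)$ satisfies $|\sigma_s(m)|\le|m|\min\{1,\sqrt{V(s^2)}/(gs)\}$.
3. At the argument $sG$, we have $\mathbb E[\sigma^2\sigma'^2]\le\mathbb E\sigma^2\,\mathbb E\sigma'^2$. If $s\asymp g$, then $\mathbb E\sigma^2$, $\operatorname{Var}\sigma'$ and $\mathbb E\sigma''^2$ are at least $c$.

*Proof.* (1) The derivative of $\log V$ with respect to $\log q$ lies in $(0,1)$. For sine it equals $2q/(e^{2q}-1)$. For tanh it equals $\mathbb E[h\sigma(h)\sigma'(h)]/\mathbb E\sigma(h)^2$ with $h=\sqrt qG$, and $0<h\sigma'(h)/\sigma(h)<1$ for $h\ne0$.

Since $V'(0)=g^2>1$ and $V<g^2$, there is a unique positive fixed point. In logarithmic coordinates $V$ is a strict contraction on compact intervals. Hence $|\log(q_j/q_*)|\le Ce^{-cj}+CK^{-1/4}$, which gives the bound on the sum. The strict Gaussian Poincaré inequality gives $q_*=V(q_*)<q_*\chi$. For sine, the formulas $V=g^2(1-e^{-2q})/2$ and $X=g^2-V$ make all these estimates uniform as $g\to\infty$.

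(2) We have $\sigma_s(0)=0$, and $|\sigma_s'|$ is largest at zero. For sine this follows from $\sigma_s=e^{-s^2/2}\sin$. For tanh it holds because $\sigma'$ is even and unimodal. Finally, $\sigma_s'(0)\le1$ and $\sigma_s'(0)=\mathbb E[G\sigma(sG)]/s\le\sqrt{V(s^2)}/(gs)$.

(3) For both activations $\sigma'^2$ is a decreasing function of $\sigma^2$, so their covariance is nonpositive. The lower bounds follow by compactness for fixed $g$. For sine, all three quantities tend to $1/2$ as $s\to\infty$. ∎

### B.2 Gaussian Conditioning

We reveal each initial hidden matrix $W=W_j^{(0)}$ through *right queries* $Wp$ and *left queries* $W^\top b$. Each query vector is determined by earlier answers and by randomness independent of these matrices. By (3.1), training can be carried out in this way.

Let $P$ and $P'$ project onto the spans of the right and left queries made so far. The known part of $W$ is $W^\circ=W-P'^\perp WP^\perp$.

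**Lemma 5 (Conditioning).** The answer to a new query has the form
$$Wp=W^\circ p+g\|P^\perp p\|\,P'^\perp\zeta,\qquad W^\top b=W^{\circ\top}b+g\|P'^\perp b\|\,P^\perp\xi,$$
where $\zeta$ or $\xi$ is $N(0,I_K)$ and independent of the past.

Let $\Xi$ collect the vectors $\xi$. If $b$ lies in the left span and has coordinates $\theta$ in its Gram–Schmidt basis, then
$$P^\perp W^\top b=gP^\perp\Xi\theta.\tag{B.3}$$
The row space of $W^\circ$ lies in the span of the right queries and the columns of $\Xi$. With high probability,
$$\|W^\circ\|\le g(1+\tau)+\|P'WP\|.\tag{B.4}$$

*Proof.* Inductively, given the past, the blocks $P'^\perp WP^\perp$ are independent Gaussian blocks with the original variance. In orthonormal bases adapted to a new query, that query reveals one column or one row of one block. This proves the induction step and the two formulas, after we complete $\zeta$ or $\xi$ by an independent Gaussian on the missing subspace.

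Equation (B.3) holds for each new basis vector and persists when $P$ grows. It implies the claim about the row space. Finally,
$$W^\circ=P'^\perp WP+P'WP^\perp+P'WP.$$
The first two terms have orthogonal domains and orthogonal ranges. Each has norm at most $g(1+\tau)$, by (B.3), its analogue for right queries, and the near orthonormality of $M^{O(1)}$ independent Gaussian vectors. ∎

### B.3 Propagation of Noise

**Definition 3 (Noise).** A vector $h$ *has noise $s$* relative to a sigma-field if $h=m+sQ\gamma$. Here $\gamma\sim N(0,I_K)$ is independent of the sigma-field, while $m$, $s$ and the orthogonal projection $Q$ are *known*, meaning measurable with respect to it. We require $Q$ to have corank $M^{O(1)}$.

Noise $s$ implies noise $s'$ for every $s'\le s$: write $s\gamma=\sqrt{s^2-s'^2}\,\gamma'+s'\gamma''$ and add $\gamma'$ to the sigma-field.

**Lemma 6.** Let $h$ have noise $s$. Let $E$ be a known subspace of dimension $M^{O(1)}$, and let $w$ be a known vector with $\|w\|\le2$ and $\|w\|_\infty\le M$.

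1. If $s\le M$, then with high probability $h=m+s\gamma+\tau$, and the projection of $\sigma(h)-\sigma_s(m)$ onto $E$ is $\tau$. For $\psi\in\{\sigma,\sigma'\}$, also $\|\psi(h)\|^2=\mathbb E_\gamma\|\psi(m+s\gamma)\|^2+\tau$.
2. For $\psi\in\{\sigma,\sigma'\}$, with high probability,
$$\operatorname{dist}(w\odot\psi(h),E)\ge s\big(\|w\odot\psi'(h)\|-Cs-\tau\big).$$
For $\psi(t)=t$, the same holds without the term $Cs$.
3. If $s\ge\epsilon^{3/5}$ and $t$ is known, then for each constant $c>0$,
$$\Pr\Big(|\sqrt K\langle w,\sigma(h)\rangle-t|\le\epsilon,\ \ \|Q(w\odot\sigma'(h))\|\ge c\Big)\le C\epsilon^{2/5}+M^{O(1)}/K.$$

*Proof.* (1) We have $Q^\perp\gamma=\tau$. The coordinates of $\psi(m+s\gamma)$ are independent and bounded. Apply Hoeffding's inequality to the squared norm, and to the inner products with an orthonormal basis of $E$.

(2) With high probability $\|w\odot\gamma\|$ and $\|w\odot\gamma\odot\gamma\|$ are at most $C$. Taylor's theorem gives
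$$w\odot\psi(h)=w\odot\psi(m)+s\,w\odot\psi'(m)\odot\gamma+O(s^2)+s\tau .$$
The Gaussian vector $w\odot\psi'(m)\odot\gamma$ has norm $\|w\odot\psi'(m)\|+\tau$. Its projection onto the known space $E+\operatorname{span}(w\odot\psi(m))$ is $\tau$. It remains to use $\|w\odot(\psi'(h)-\psi'(m))\|\le Cs$. For linear $\psi$, this error and the $O(s^2)$ term vanish.

(3) We may assume that $\epsilon$ is small and reduce the noise to $s=\epsilon^{3/5}$. By the last estimate, it suffices to treat the known event $\lambda:=\|Q(w\odot\sigma'(m))\|\ge c/2$.

The linear term $s\sqrt K\langle w\odot\sigma'(m),Q\gamma\rangle$ has law $N(0,s^2\lambda^2)$. By the Gaussian Poincaré inequality, the rest of $\sqrt K\langle w,\sigma(h)\rangle$ has variance at most
$$s^2\,\mathbb E\|w\odot(\sigma'(h)-\sigma'(m))\|^2\le Cs^4.$$
Chebyshev's inequality bounds the probability by $C\epsilon/s+Cs^4/\epsilon^2=C\epsilon^{2/5}$. ∎

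The next lemma carries noise from one gradient step to the next.

**Lemma 7 (Transfer Between Steps).** Make the left queries $b_{2,1},\dots,b_{2,n}$ to $W_2^{(0)}$ last in a step. Suppose that, just before these queries:

- the vectors $P'^\perp b_{2,i}$ have least singular value at least $\iota>0$;
- all $|\rho_i|\ge K^{-3}$, and all entries of all $\sigma'(h_{1,i})$ have absolute value at least $K^{-2}$;
- (B.2) holds.

Put $\alpha=\eta_1\sqrt d\,\iota K^{-7}$. For each input $x$ of the next step and each $s\le\alpha$, the vector $h_1(x)$ has noise $s$. The sigma-field determines all earlier right queries to $W_2^{(0)}$ and the vectors $h_1$ of the other inputs of the next step. With high probability it also determines the columns of $\Xi$ within $2s/\alpha$.

Moreover, given the past before these queries, entry $k$ of $h_1(x)$ is Gaussian with variance at least $\alpha^2(1-P_{kk})$.

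*Proof.* Let $\Xi'\in\mathbb R^{K\times n}$ contain the new Gaussian vectors. By (B.3), $z_{1,i}$ is a known vector plus $gP^\perp\Xi'\theta_i$, where $\Theta=(\theta_1,\dots,\theta_n)$ satisfies $s_{\min}(\Theta)\ge\iota$.

By (3.2), the next preactivations of neuron $k$ are known numbers plus $A_k$ applied to row $k$ of $P^\perp\Xi'$, where
$$A_k=-\frac{\eta_1g}{n\sqrt K}\,\mathsf G\,\operatorname{diag}\big(\rho_i\sigma'(h_{1,i})_k\big)\,\Theta^\top .$$
This matrix has full row rank and $s_{\min}(A_k)\ge\alpha$. The last assertion follows.

Define $J:\mathbb R^K\to\mathbb R^{K\times n}$ by letting row $k$ of $Jv$ be $v_kA_k^+e_x$, where $e_x$ selects the input $x$. Its Euclidean operator norm is at most $1/\alpha$. Let $Q$ project onto $\{v:PJv=0\}$, which has codimension at most $n\operatorname{rank}P$.

Since $sJQ$ is a contraction, we can write $\Xi'=Y+sJQ\gamma$ with $Y$ independent of $\gamma\sim N(0,I_K)$. The second term changes $h_1(x)$ by exactly $sQ\gamma$ and leaves the other inputs unchanged. Its columns have norm at most $(s/\alpha)\|\gamma\|$. Add $Y$ to the past to obtain the sigma-field. ∎

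## C Proofs of Main Text

### C.1 Proof of Lemma 1

Each layer splits into $O(1)$ stages of $S^{O(1)}$ scalar gates. A gate is an affine combination, a product of two numbers, a maximum, or one of
$$\mathrm{ReLU}(t),\quad\mathrm{GELU}(t),\quad e^{\min(t,0)},\quad1/\max(t,1),\quad\max(t,2^{-S})^{-1/2}.$$
For softmax we first subtract the largest score.

All gate values are at most $2^{O(S)}$, and each gate is $2^{O(S)}$-Lipschitz within distance $1$ of its true arguments. There are $O(S)$ stages. Hence, for a suitable $b=O(S^2)$, an error of $2^{1-b}$ at each gate changes every value by at most $2^{-S}\le1/K$.

On the relevant range, each of the five functions is within $2^{-b}$ of a piecewise polynomial with $O(b)$ pieces of degree $O(b)$. For GELU and the exponential, use Taylor polynomials on unit intervals in $[-b,b]$ and affine functions outside. For the last two functions, use Taylor polynomials on dyadic intervals.

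We maintain a partition of the $u$-interval on which all approximate values are polynomials of degree at most $2b$. To apply a stage, cut each piece wherever a gate argument crosses a breakpoint or two arguments of a maximum cross. This makes $S^{O(1)}$ cuts per piece. The new values are polynomials of degree at most $k=S^{O(1)}$, bounded by $2^{O(S)}$.

We now lower the degree. On a piece of length $\ell$, Markov's inequality for polynomials gives $\sup|p^{(i)}|\le(2k^2/\ell)^i\sup|p|$. Cut the piece into $4k^2$ equal parts. On each part, the Taylor polynomial of degree $2b$ has error at most $2^{-2b}2^{O(S)}\le2^{-b}$.

Each stage thus multiplies the number of pieces by $S^{O(1)}$ and restores the degree bound. The final approximation has $S^{O(D)}$ monotone pieces. After clipping, each piece and each jump contributes at most $2R$ to the variation. ∎

### C.2 Proof of Lemma 2

In each step, reveal all forward passes first and then all backward passes, with the left queries to $W_2^{(0)}$ last. Superscripts $\pi$ index passes.

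For $2\le j\le N-1$, let $\zeta_j^\pi$ be the Gaussian vectors from right queries to $W_j^{(0)}$. Let $\Xi_j$ collect those from left queries to $W_{j+1}^{(0)}$, and put $\Xi_{N-1}=a^{(0)}$. All these vectors are independent standard Gaussians. With high probability their entries are at most $\log K$ in absolute value, and the following holds.

> **(LLN)** For every product of at most four factors of the form $\zeta$, $\xi$ or $\sigma^{(i)}(s\zeta)$ with $0\le i\le2$, the coordinate average is within $\tau$ of its mean, uniformly over the scales $s\in[0,g]$.

This follows from Hoeffding's inequality after truncation and a union bound over a grid of mesh $1/K$.

We argue by induction in time. We maintain Lemma 2(3) and, before each right query,
$$\|P'W_j^{(0)}P\|\le1/(2N).\tag{C.1}$$
By (B.4), this gives $\|W_j^\circ\|\le g(1+1/N)$.

**Part 1: The first layer.** We show that $\|p_1\|\ge c$ and $\|\sigma'(h_1)\|\ge c$, and that $p_1$ has inner product $\tau$ with each earlier $p_1^\pi$ and each existing column of $\Xi_1$.

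First consider step $0$, or any step of (S). Condition on $W_1^{(0)}x'$ for all other inputs $x'$ and on all randomness other than $W_1^{(0)}$. By (B.1), the projection of $x$ onto the span of the other inputs has Euclidean norm $M^{O(1)}$. The learned change of $h_1(x)$ has norm at most $K^{-2}$, by Part 4 for the earlier steps. Since $d\ge K$, we get $h_1=m+(1+\tau)\gamma$ with $m=\tau$. Lemma 6(1) gives the claims.

For a later step of (F), Parts 3 and 4 for the previous step let us apply Lemma 7 with $\iota=\chi^{N/2}/K$. Then $\alpha=\Gamma K^{-8}\ge K^2$. Take $s=\log K$, so that $|\sigma_s|\le e^{-s^2/2}\le1/K$. Lemma 6(1) gives the claims, and both squared norms equal $1/2+\tau$.

Later columns of $\Xi_1$ are independent of $p_1$, so they too have inner product $\tau$ with it. The vectors $p_1^\pi$ and the columns of $\Xi_1$ are therefore nearly orthogonal. Lemma 5 yields, just before $p_1$ is queried,
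$$Pp_1=\tau,\qquad W_2^\circ p_1=\tau.\tag{C.2}$$
As the $p_1^\pi$ have entries in $[-1,1]$, also $P_{kk}\le M^{O(1)}/K$.

In both cases each entry of $h_1$ is conditionally Gaussian with variance at least $1/2$. For sine, it follows that $\min_k|\sigma'(h_1)_k|\ge K^{-2}$ except with probability $C/K$. For tanh, the same bound follows from $\|h_1\|_\infty\le C\sqrt{\log K}$.

**Part 2: The forward pass.** By Lemma 5, $h_j=m_j+s_jP'^\perp\zeta_j$, where
$$m_j=W_j^\circ p_{j-1}+(W_j-W_j^{(0)})p_{j-1},\qquad s_j=g\|P^\perp p_{j-1}\|.$$
By (C.2), $m_2=\tau$ and $s_2\in[cg,g]$.

Apply Lemma 6(1) with $E$ equal to the sum of the right span of $W_{j+1}^{(0)}$ and the row space of $W_{j+1}^\circ$. With Lemma 4(2), this gives $\|Pp_j\|\le\|m_j\|+\tau$ and
$$\|m_{j+1}\|\le\Big(1+\frac1N\Big)\frac{\sqrt{V(s_j^2)}}{s_j}\|m_j\|+\tau,\qquad s_{j+1}^2=V(s_j^2)+O(g^2\|m_j\|)+\tau .$$
As long as $\|m_j\|\le K^{-1/3}$, Lemma 4(1) applies to $q_j=s_j^2$, and $\sqrt{V(s_j^2)}\le(1+1/N)s_{j+1}$. Hence
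$$\frac{\|m_{j+1}\|}{s_{j+1}}\le\Big(1+\frac1N\Big)^2\frac{\|m_j\|}{s_j}+\tau .$$
Iterating gives $m_j=\tau$ at all layers, so the condition is never violated. We conclude that
$$h_j=s_j\zeta_j+\tau,\qquad W_j^{(0)}\hat p_{j-1}=g\zeta_j+\tau.\tag{C.3}$$
Now (LLN) and Lemma 4 give Lemma 2(1). Since $\sigma$ is odd, they also show that the $\hat p_j^\pi$ and the columns of $\Xi_j$ are orthonormal up to $\tau$.

**Part 3: The backward pass.** Put $\beta_j=g\|b_{j+1}\|$ for $j\le N-2$, and $\beta_{N-1}=1$. By (B.3) and $P\Xi_j=\tau$,
$$z_j/\beta_j=\Xi_j\theta+r_j+\tau,\qquad r_j=PW_{j+1}^{(0)\top}b_{j+1}/\beta_j .$$
Here $\theta$ is the unit coordinate vector of $\hat b_{j+1}$. At $j=N-1$ we take $\theta=1$ and $r_j=0$.

We claim that $\mu_j:=\|r_j\|$ is $\tau$. The vector $r_j$ lies in the span of the $p_j^\pi$, so $\|r_j\|_\infty\le M^{O(1)}\mu_j$. While $\mu_j\le K^{-1/3}$, (C.3) gives
$$b_j/\beta_j=\sigma'(s_j\zeta_j)\odot\Xi_j\theta+\sigma'(s_j\zeta_j)\odot r_j+\tau.\tag{C.4}$$
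Let $\kappa_j^2=\mathbb E\,\sigma'(s_jG)^2\ge c$. By (LLN), the first term has norm $\kappa_j+\tau$ and inner product $\tau$ with every $\zeta_j^\pi$.

To bound the squared norm of the second term, expand $r_j$ in the $p_j^\pi$. The cross terms have mean zero because $\sigma$ is odd. The diagonal terms are bounded by independence, or by Lemma 4(3) for the current pass. So the second term has norm at most $(\kappa_j+\tau)\mu_j$.

By (C.3) and near orthonormality,
$$\mu_{j-1}=\Big(\sum_\pi\langle\zeta_j^\pi,\hat b_j\rangle^2\Big)^{1/2}+\tau\le\frac{\kappa_j\mu_j+\tau}{\kappa_j-\mu_j-\tau}+\tau\le\mu_j(1+C\mu_j)+\tau .$$
Starting from $\mu_{N-1}=0$, this proves the claim. Consequently $\beta_{j-1}/\beta_j=g\kappa_j(1+\tau)$, and Lemma 4(1) gives
$$g\|b_j\|\asymp\chi^{(N-j)/2}\qquad(2\le j\le N-1).\tag{C.5}$$

Let $R_j$ be the Gram matrix of the $\hat b_j^\pi$, and let $R_N$ be the all-ones matrix. By (C.4) and (LLN), $R_j=Y_j\odot R_{j+1}+\tau$. Here $Y_j$ is the second-moment matrix of the independent variables $\sigma'(s_j^\pi G_\pi)/\kappa_j^\pi$.

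Lemma 4(3) gives $Y_j\succeq cI$. The matrix $R_{j+1}$ is positive semidefinite with unit diagonal. The Schur product theorem therefore gives
$$R_j\succeq(c-\tau)I.\tag{C.6}$$
Together, (C.5) and (C.6) justify the value of $\iota$ used in Part 1.

**Part 4: Closing the induction.** Every inner product $\langle\hat b_j^{\pi},W_j^{(0)}\hat p_{j-1}^{\pi'}\rangle$ is $\tau$. If the right query came first, this follows from $\mu_{j-1}=\tau$. Otherwise it follows from (C.3) and the independence of $\zeta_j^{\pi'}$ from the past. Both families are well conditioned, so $\|P'W_j^{(0)}P\|=\tau$, which implies (C.1).

Since $\|a\|\le2$, we have $|f|\le2\sqrt K$ and $|\rho|\le3\sqrt K$. By (C.5), (C.6) and $g\asymp\sqrt\chi$, the vector $b_{N-1}=a\odot\sigma'(h_{N-1})$ is at distance at least $c$ from the earlier left span. Lemma 6(3) with $\epsilon=K^{-3}$ and $t=y$ gives $|\rho|\ge K^{-3}$.

By (3.1) and (C.5), the hidden matrices and $a$ move by at most $CLK\eta\chi^{N/2}\le K^{-2}$. Since $\|W_2\|\le3g$ with high probability, also $\|b_1\|\le C\chi^{N/2}$. Hence the entries of $W_1$ move by at most $CL\sqrt K\,\Gamma$. In (S), equations (3.2) and (B.1) bound the learned change of $h_1$ at a new input by $M^{O(1)}\Gamma\le K^{-2}$.

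The exponents hidden in $\tau$ do not grow with time. Part 1 estimates each inner product directly. Part 2 uses only Part 1, (C.1) and Lemma 2(3). The estimate of $\mu_j$ uses only Parts 1 and 2. This completes the induction. ∎

### C.3 Proof of Lemma 3

Reveal the entire run at $u$, including its test pass, and then the run at $u'$. Lemma 2 holds for the second run, because it is a statement about that run alone.

Consider a query vector in step $t$ of the second run. Its *rivals* are the other queries on the same side of the same matrix, made in the first run or in steps at most $t$ of the second. Its *innovation* is its distance from the span of its rivals.

Innovations do not depend on the order of the passes within a step. To study one example, we may therefore reveal its pass last. By Lemma 5, innovation $\lambda$ of $p_{j-1}$ then gives $h_j$ noise $g\lambda$, and innovation $\lambda$ of $b_{j+1}$ gives $z_j$ noise $g\lambda$. In each case the rivals of the next query are known.

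**Forward growth.** By Lemma 2(1), we can choose a constant $s_0>0$ with the following property. For $s\le s_0$, the bracket in Lemma 6(2) is at least $\chi^{-1/20}\|\sigma'(h_j)\|$ when $(\psi,w)=(\sigma,\mathbf 1)$. It is at least $c$ when $(\psi,w)=(\sigma',a)$ and $j=N-1$.

Thus one layer turns noise $s$ into noise at least
$$\chi^{-1/20}g\|\sigma'(h_j)\|\,\min(s,s_0).$$
By Lemma 2(1), the product of these factors over any $k$ consecutive layers is at least $c\chi^{9k/20}$. So there is a constant $s_*\in(0,\min(s_0,1)]$ such that, if $h_1$ has noise $s$ with the rivals of $p_1$ known, then
$$h_{N-1}\ \text{has noise}\ \min\big(s_*,\ \chi^{9N/20}s/K\big).\tag{C.7}$$

**Backward growth.** Suppose that $h_{N-1}$ has noise $T\le s_*$ for every example of step $t$. Lemma 6(2) with $(\psi,w)=(\sigma',a)$ shows that each $b_{N-1}$ has innovation at least $cT$.

Now apply Lemma 6(2) to $z_j$, with $\psi(t)=t$ and $w=\sigma'(h_j)$. Each backward layer multiplies the lower bound on the innovation by $g(\|\sigma'(h_j)\|-\tau)$. Hence every $b_{2,i}$ has innovation at least $c\chi^{(N-3)/2}T$.

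**Transfer.** The rivals of $b_{2,i}$ include the rest of its batch. By the fact stated after (B.2), Lemma 7 applies with $\iota=\chi^{N/2}T/K$. Its other hypotheses follow from Lemma 2(2).

Every $h_1$ of step $t+1$ therefore has noise $\Gamma K^{-8}T$, with the rivals of $p_1$ known. In both settings $\Gamma\ge\chi^{-N/4}$, and $\chi^{N/10}\ge K^9$ when $C_0\ge90$. By (C.7), every $h_{N-1}$ of step $t+1$ has noise
$$\min\big(s_*,\ \chi^{N/10}T\big).\tag{C.8}$$

**The first step.** We have $x_i(u')=x_i(u)+(u'-u)v_i$, and all the vectors $\bar x_i,v_i$ are nearly orthogonal. So $x_i(u')$ is at Euclidean distance at least $|u-u'|\sqrt d/2$ from the span of all other inputs of the two runs.

The rivals of its first query depend on $W_1^{(0)}$ only through that span. Hence its $h_1$ has noise $|u-u'|/2$, with these rivals known. By (C.7), we may take $T=\min(s_*,|u-u'|)$ at step $0$.

**The test pass.** After $L$ applications of (C.8), the test vector $h_{N-1}$ has noise $s_*$, with $Q=P'^\perp$. Lemma 6(2) gives $\|Q(a\odot\sigma'(h_{N-1}))\|\ge c$. The value $F(u)$ is already known. Lemma 6(3) with $t=F(u)$ proves the lemma when $\epsilon^{3/5}\le s_*$. For larger $\epsilon$, increase $C$. ∎

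### C.4 Proof of Theorem 1

Divide $[0,1/K]$ into $\Pi=\lfloor\chi^{NL/10}/K^2\rfloor$ equal cells. Choose a uniformly random cell and two independent uniform points $u,u'$ in it. Then $|u-u'|\ge\chi^{-NL/10}$ except with probability $2/K$.

Let $p$ be the success probability of $\mathcal T$. Given the cell, the initial weights and the remaining data, success at $u$ and success at $u'$ are independent and equally likely. By Jensen's inequality, both occur with probability at least $p^2$.

Clip the function $\tilde{\mathcal T}$ of Lemma 1 to $[-K,K]$. If $c_0$ is small enough, its variation is at most $K\chi^{NL/20}$. It therefore oscillates by more than $\epsilon$ on at most a fraction
$$\frac{K\chi^{NL/20}}{\epsilon\,\Pi}=o(1)$$
of the cells.

By Lemma 2, both $|F(u)|$ and $|F(u')|$ are at most $K$ with probability $1-o(1)$. On every other cell, two successes then imply $|F(u)-F(u')|\le3\epsilon+2/K\le4\epsilon$. Lemma 3 gives $p^2\le C\epsilon^{2/5}+o(1)$. ∎

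### C.5 Proof of Theorem 2

Let $\psi\in\{\sigma,\sigma',t^2\}$ and $R\ge1$. We first show that one GELU layer approximates $\psi$ on $[-R,R]$ within $2^{1-b}$, using $\mathrm{poly}(R,b)$ units and weights at most $2^{\mathrm{poly}(R,b)}$.

Put $r=2+t/R$ and $v=r^2\in[1,9]$. The function $\psi(R\sqrt v-2R)$ is holomorphic and bounded by $O(R^2)$ within distance $c/R$ of $[1,9]$. Its Chebyshev coefficients therefore decay as $O(R^2e^{-ck/R})$. Truncation gives a polynomial in $v$ with error $2^{-b}$, degree $\mathrm{poly}(R,b)$ and coefficients at most $2^{\mathrm{poly}(R,b)}$.

For $k\ge1$, the $2k$-th derivative of $\lambda\mapsto\mathrm{GELU}(\lambda r)$ at zero is $v^k\,\mathrm{GELU}^{(2k)}(0)$, and
$$|\mathrm{GELU}^{(2k)}(0)|=2k(2k-3)!!/\sqrt{2\pi}\ge1/2 .$$
A difference quotient with step $\delta$ approximates this derivative using $2k+1$ units. By Cauchy's estimates its error is at most $\delta\,2^{\mathrm{poly}(k)}$. Taking $\delta=2^{-\mathrm{poly}(R,b)}$ proves the claim.

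Give each example a token that holds its data, a copy of all weights, and a separate coordinate for every intermediate value. Products are computed from $4st=(s+t)^2-(s-t)^2$, after rescaling the arguments. Preactivations are at most $(K+d)B^2$, and all other values are at most $(KdB)^{O(N)}$. Thus $O(N)$ MLP layers compute each example's gradient.

One softmax head adds the batch average of the scaled gradients to every copy of the weights. Its scores are zero on the current batch and a sufficiently large negative polynomial elsewhere. Repeat this block $L$ times and append a forward pass.

There are $O(NL)$ stages, and each amplifies errors by at most $(KdB)^{O(N)}$. A polynomial choice of $b$ therefore gives final error $\epsilon$. ∎

### C.6 Proof of Theorem 3

Write $\{t\}$ for the fractional part of $t$. Set
$$k=\lfloor K/4\rfloor,\qquad B=k^{N-4},\qquad A_t=(L+3)(L-t),\qquad c_t=\sum_{s<t}A_s .$$
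The intervals $I_t=[c_t-t,c_t+1]$ for $0\le t\le L$ are disjoint and lie in $[0,5L^3]$. Let $A(\cdot)\ge0$ be piecewise linear, with $2L$ breakpoints, and equal to $A_t$ near $I_t$.

On input $(1,u,e)$, the layers act as follows.

- Layer $1$ computes $\vartheta=w+u$, where the weight $w$ starts at $0$.
- Layer $2$ computes $A(\vartheta)$ and $\{\vartheta\}$.
- Each of the next $N-4$ layers applies $r\mapsto\{kr\}$, ending with $r=\{B\vartheta\}$.
- The last two layers output $f=\mathrm{ReLU}(A(\vartheta)-r)+\mathrm{ReLU}(r+e-1)$.

Extra neurons carry $1$, $e$ and $A(\vartheta)$. Each fractional part is implemented by a continuous sawtooth that is exact whenever its value should be at most $1-1/K$. This needs at most $K$ neurons per layer and weights at most $K^{O(1)}$. The box $\mathcal W$ fixes every weight except $w\in[0,5L^3]$, and the step size is $1/B$.

As long as all sawtooth functions are evaluated inside their exact pieces, $\partial f/\partial w=-B$ for $t<L$. Hence
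$$\vartheta_{t+1}=\vartheta_t+A_t-\{B\vartheta_t\}.$$
By induction, $\vartheta_t\in I_t$ and $\vartheta_t\equiv(1-B)^tu\pmod1$. Each number $\{k^i(1-B)^tu\}$ is uniform on $[0,1]$. So exactness fails with probability at most $N(L+1)/K\le0.02$.

Outside this event, the training output lies in $(A_t-1,A_t]$ at step $t<L$ and equals zero at step $L$. This proves (1). The test output is $\{B(1-B)^Lu\}$, a sawtooth with $\Pi=B(B-1)^L\ge K^{cNL}$ periods.

Clip the function of Lemma 1 to $[-1,1]$. On a period where it oscillates by at most $0.01$, the transformer is within $1/10$ of this sawtooth on at most a fraction $0.22$ of the period. Success probability $1/2$ thus forces oscillation above $0.01$ on at least a quarter of the periods. Hence $S^{O(D)}\ge\Pi/400$, which proves (2). ∎

## References

- E. Abbe and C. Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
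- Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei (2023). Transformers as statisticians. *NeurIPS*.
- M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- V. Chatziafratis, T. Roughgarden and J. R. Wang (2018). On the computational power of online gradient descent. arXiv:1807.01280.
- V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang (2020). Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR*.
- L. Chen, B. Peng and H. Wu (2024). Theoretical limitations of multi-layer transformer. Preprint.
- K. Gatmiry et al. (2024). On the role of depth and looping for in-context learning with task diversity. Preprint.
- L. Kong and M. Tao (2020). Stochasticity of deterministic gradient descent. *NeurIPS*.
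- N. Loo et al. (2026). ParaTTT: Parallelizing test-time training layers with deep memories. arXiv:2610.38255.
- H. N. Mhaskar (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*.
- A. Panigrahi, S. Malladi, M. Xia and S. Arora (2023). Trainable transformer in transformer. Preprint.
- B. Poole et al. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- S. Schoenholz et al. (2017). Deep information propagation. *ICLR*.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Z. Wang, B. Jiang and S. Li (2024). In-context learning on function classes unveiled for transformers. *ICML*.
- W. Wu, M. Su, J. Y.-C. Hu, Z. Song and H. Liu (2024). In-context deep learning via transformer models. arXiv:2411.16549.
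- A. Yang, M. Cadilhac and D. Chiang (2025). Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055.
- G. Yang and E. J. Hu (2020). Feature learning in infinite-width neural networks. arXiv:2011.14522.
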